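# Binomial Bounds for Small Values of the Sample Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the probability that the sample variance falls short of the true variance by a given amount. Only the variance and an upper bound for the fourth central moment are assumed known. Our first bound is four times a Hoeffding bound for a binomial distribution, and its exponential rate is the best possible. Under an explicit condition on the size of the deviation, the factor four becomes two, which cannot be lowered in general. Our second bound is a comparison with a two-point distribution. It determines the worst-case probability up to a factor 27, for every sample size and at every value that the two-point sample variance can take.

## 1. Introduction and Results

Consider $n\ge2$ independent copies $X_1,\dots,X_n$ of a real random variable $X$ with mean $\mu$, variance $\sigma^2>0$, and fourth central moment $\omega\le\omega_0<\infty$. We do not require $X$ to be bounded. With $\overline X$ denoting the sample mean, put

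$$\widehat\sigma^2=\frac1{n-1}\sum_{i=1}^n|X_i-\overline X|^2,\qquad T=\sigma^2-\widehat\sigma^2. \tag{1.1}$$

Our subject is the upper tail $\mathbb P\{T\ge t\}$, $0\le t\le\sigma^2$, which governs upper confidence bounds for $\sigma^2$. This section states the results and compares them with earlier work. Section 2 proves a comparison inequality, and Section 3 derives the results from it.

Write $\kappa=\omega_0/\sigma^4\ge1$ and

$$p=\frac12\left(1-\sqrt{\frac{\kappa-1}{\kappa+3}}\right),\qquad q=1-p,\qquad\text{so that}\quad pq=\frac1{\kappa+3}. \tag{1.2}$$

Let $X_*$ equal $\sigma/\sqrt{pq}$ with probability $p$, and $0$ with probability $q$. Its variance is $\sigma^2$ and its fourth central moment is $\omega_0$. The sample variance of $n$ independent copies of $X_*$ is $\widehat\sigma_*^2=s_K$, where $K$ is binomial with parameters $n,p$, and

$$s_k=\sigma^2\,\frac{k(n-k)}{n(n-1)pq}. \tag{1.3}$$

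We express Hoeffding functions through the relative entropy

$$D(r\|p)=r\log\frac rp+(1-r)\log\frac{1-r}{1-p}.$$

We first describe the known bounds. Bentkus and van Zuijlen [1, Theorem 1.1] proved, in different notation, that

$$\mathbb P\{T\ge t\}\le U,\qquad U=\exp\{-[n/2]\,D(2pqv\,\|\,2pq)\},\qquad v=1-\frac t{\sigma^2}, \tag{1.4}$$

where $[\,\cdot\,]$ is the integer part. Their proof uses Hoeffding's [2] splitting of the sample into pairs. For $t=y/\sqrt n$ the bound tends to $\exp\{-y^2/(2\omega_0+2\sigma^4)\}$, whereas the Central Limit Theorem calls for $2\omega_0-2\sigma^4$ in the denominator. They pointed out this gap and asked for new methods. Ai et al. [3] recently removed the integer part from Hoeffding-type bounds for finite-population $U$-statistics. Such a change does not affect the limit.

For $0\le X\le1$, Maurer and Pontil [4, proof of Theorem 10] and, for $n\ge3$, Maurer [5, Theorem 6 of the arXiv version] give respectively

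$$\mathbb P\{T>t\}\le e^{-(n-1)t^2/(2\sigma^2)},\qquad \mathbb P\{|T|>t\}\le2\exp\left\{\frac{-nt^2}{2(\omega-\sigma^4)+\frac1{4(n-2)}+\frac{16}3t}\right\}. \tag{1.5}$$

The second bound, like that of Arcones [6], has the correct Gaussian constant, but its other terms come from the range of $X$. Two related works use estimators other than $\widehat\sigma^2$. Martinez-Taboada and Ramdas [7] obtain confidence intervals with the correct Gaussian constant for bounded observations, which may be dependent or Hilbert space valued. Catoni [8] constructs $M$-estimators of the variance under a kurtosis bound.

Our results show that $X_*$ is the least favourable distribution, up to absolute factors.

**Theorem 1.1.** *Assume that $\omega\le\omega_0$ and $0\le t\le\sigma^2$. Define $r\in[0,p)$ by*

$$r(1-r)=pq\left(1-\frac1n\right)\left(1-\frac t{\sigma^2}\right). \tag{1.6}$$

*Then*

$$\mathbb P\{T\ge t\}\le4\exp\{-nD(r\|p)\}. \tag{1.7}$$

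*If $n(p-r)^2\ge3p$, or if $r=0$, then*

$$\mathbb P\{T\ge t\}\le2\exp\{-nD(r\|p)\}. \tag{1.8}$$

For $\kappa=1$ and $t=\sigma^2$ both sides of (1.8) equal $2^{1-n}$. Hence no smaller absolute constant can replace $2$.

**Theorem 1.2.** *Assume that $\omega\le\omega_0$. For every integer $0\le k\le n/2$,*

$$\mathbb P\{\widehat\sigma^2\le s_k\}\le27\,\mathbb P\{K\le k\}\le27\,\mathbb P\{\widehat\sigma_*^2\le s_k\}. \tag{1.9}$$

The proofs need neither independence nor real values.

**Theorem 1.3.** *The bounds of Theorems 1.1 and 1.2 remain true for random elements $X_1,\dots,X_n$ of a real separable Hilbert space with norm $|\cdot|$, provided that almost surely*

$$\mathbb E_{i-1}X_i=\mu,\qquad\mathbb E_{i-1}|X_i-\mu|^2=\sigma^2,\qquad\mathbb E_{i-1}|X_i-\mu|^4\le\omega_0. \tag{1.10}$$

*Here $\mathbb E_{i-1}$ is the expectation given $X_1,\dots,X_{i-1}$, and $\mu$, $\sigma^2>0$, $\omega_0$ are nonrandom.*

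To compare these bounds with (1.4), fix $\sigma^2$ and $\omega_0$. Let $M_n(t)$ be the supremum of $\mathbb P\{T\ge t\}$ over real i.i.d. samples with variance $\sigma^2$ and $\omega\le\omega_0$. Define $r_\infty\in[0,p]$ by $r_\infty(1-r_\infty)=pqv$.

**Corollary 1.4.**

(i) *For all $n\ge2$ and $0\le t\le\sigma^2$ one has $\exp\{-nD(r\|p)\}\le U$.*

(ii) *For fixed $0<t\le\sigma^2$,*

$$\lim_{n\to\infty}\frac{-\log M_n(t)}n=D(r_\infty\|p)>\lim_{n\to\infty}\frac{-\log U}n .$$

(iii) *If $\kappa>1$ and $t=y/\sqrt n$ with fixed $y>0$, then $nD(r\|p)\to y^2/(2\omega_0-2\sigma^4)$.*

Thus Theorem 1.1 has the exact large deviation rate and the Gaussian constant that is missing in (1.4).

These optimality statements persist for bounded observations. If $0\le X\le1$, then $\omega\le\sigma^2-3\sigma^4$ by [1, Proposition 3.1], so we may take $\omega_0\le\sigma^2-3\sigma^4$. This inequality says precisely that $0\le X_*\le1$. Consequently, no bound based on $\sigma^2$, $\omega$ and the condition $0\le X\le1$, such as (1.5), can have a better exponential rate than (1.7) with $\omega_0=\omega$. Nor can it improve (1.9) by more than the factor $27$.

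Here are rounded values for $t=\sigma^2/2$. The condition for (1.8) holds in each case.

| Distribution | $n$ | Bound (1.4) | Bound (1.8) |
|---|---|---|---|
| uniform, $\kappa=9/5$ | 60 | $0.054$ | $0.0077$ |
| uniform, $\kappa=9/5$ | 200 | $5.9\cdot10^{-5}$ | $2.6\cdot10^{-8}$ |
| normal, $\kappa=3$ | 60 | $0.12$ | $0.082$ |
| normal, $\kappa=3$ | 200 | $8.7\cdot10^{-4}$ | $5.9\cdot10^{-5}$ |

For the uniform distribution on $[0,1]$, both bounds in (1.5) exceed $0.1$ at these sample sizes.

*Remark 1.5.* Theorem 1.1 of [1] also treats the lower tail of $T$ when $0\le X\le1$. For that tail the correct Gaussian constant follows from a standard argument. Since $(n-1)\widehat\sigma^2\le\sum(X_i-\mu)^2$, Bernstein's inequality gives

$$\mathbb P\{T\le-t\}\le\exp\left\{\frac{-nt_n^2}{2(\omega_0-\sigma^4)+2t_n/3}\right\}\qquad\text{if }t_n=t-\frac{t+\sigma^2}n>0 .$$

We make no further claim about the lower tail.

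Our method writes $\widehat\sigma^2$ as a multiple of the product of two eigenvalues, and compares these jointly with $K/p$ and $(n-K)/q$. Several ingredients come from earlier work. Oliveira [9] and Tropp [10] give Gaussian-type bounds for smallest eigenvalues under fourth moment conditions. Our reduction to collinear increments follows the dimension-free arguments of Kallenberg and Sztencel [11] and Pinelis [12, 13]. The tangent estimate in Proposition 2.2 is a form of the quadratic majorants used by Hoeffding [2] and Bentkus [14]. The passage from truncated powers to tail probabilities follows Pinelis [13, 15] and Bentkus [14], whose binomial bound for martingales is the model for Theorem 1.2.

### Conclusions

The worst case of the upper tail of $T$, given $\sigma^2$ and $\omega_0$, is now known exactly on the exponential scale, and within an absolute factor at the thresholds $s_k$. The bound (1.7) never exceeds $4U$, and for fixed $t>0$ its ratio to $U$ decays exponentially in $n$. Because of the prefactor, $U$ can still be the smaller bound when $n$ or $t$ is small or $\kappa$ is large, so for real i.i.d. data one should use the minimum of the two. We have not optimized the constant $27$.

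## 2. A Binomial Comparison Inequality

We work under (1.10), which includes the i.i.d. case, and normalize so that $\mu=0$ and $\sigma=1$. In the orthogonal sum of the Hilbert space and $\mathbb R$, define

$$\xi_i=\left(X_i,\frac{|X_i|^2-1}2\right),\qquad\text{so that}\quad|\xi_i|=\frac{|X_i|^2+1}2 .$$

By (1.10) and (1.2),

$$\mathbb E_{i-1}\xi_i=0,\qquad\mathbb E_{i-1}|\xi_i|=1,\qquad4\,\mathbb E_{i-1}|\xi_i|^2\le\kappa+3=\frac1{pq}. \tag{2.1}$$

Put

$$L_j=\sum_{i\le j}|\xi_i|,\qquad Z_j=\sum_{i\le j}\xi_i,\qquad\lambda_j^\pm=L_j\pm|Z_j|\ge0 .$$

For real observations, $\lambda_j^\pm$ are the eigenvalues of $\sum_{i\le j}(1,X_i)^{\mathsf T}(1,X_i)$.

Writing $N=\sum_{i\le n}|X_i|^2$, we have

$$\lambda_n^-\lambda_n^+=\frac{(N+n)^2}4-\frac{(N-n)^2}4-\Big|\sum_{i\le n}X_i\Big|^2=n(n-1)\widehat\sigma^2$$

and $\lambda_n^+\ge(N+n)/2+|N-n|/2\ge n$. Hence $Y_1=p\lambda_n^-$ and $Y_2=q\lambda_n^+$ satisfy

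$$Y_1\ge0,\qquad Y_2\ge nq,\qquad Y_1Y_2=pq\,n(n-1)\widehat\sigma^2. \tag{2.2}$$

For $\beta\ge0$ and $\rho>0$ introduce

$$S_\beta=Y_1+\beta(Y_1+Y_2-n),\qquad\theta(\beta)=\frac{q\beta}{p(1+\beta)},$$

$$J(\rho)=\int_0^12se^{-\rho s}\,ds=\frac{2\big(1-(1+\rho)e^{-\rho}\big)}{\rho^2}\ge e^{-2\rho/3}. \tag{2.3}$$

The last inequality is Jensen's.

Let $\mathcal F$ be the class of nonincreasing $C^2$ functions $f:\mathbb R\to[0,\infty)$ such that $f''$ is nonnegative, nonincreasing and convex. Let $\mathcal F_\rho$ consist of those $f\in\mathcal F$ for which

$$f''(y+s)\ge e^{-\rho s}f''(y),\qquad y\in\mathbb R,\ s\ge0 .$$

Each of these classes is closed under translations and convex combinations. We call a pair $(f,\beta)$ *admissible* in either of two cases:

(a) $f\in\mathcal F$ and $\beta=0$;

(b) $f\in\mathcal F_\rho$ and $\theta(\beta)^2\le J(\rho)$ for some $\rho>0$.

**Lemma 2.1.** *If $(f,\beta)$ is admissible, then $\mathbb Ef(S_\beta)\le2\,\mathbb Ef(K)$.*

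We first treat a single step. Write

$$a=p(1+\beta),\qquad b=q\beta,\qquad(Qf)(y)=pf(y+1+\beta)+qf(y+\beta).$$

**Proposition 2.2.** *Let $(f,\beta)$ be admissible. Let $A,B\ge0$ be random variables with $AB=0$, $\mathbb EA=\mathbb EB=1$ and $\mathbb E(A+B)^2\le1/(pq)$. Then*

$$\mathbb Ef(y+aA+bB)\le(Qf)(y),\qquad y\in\mathbb R .$$

*Proof.* Put $c_1=\mathbb EA^2$ and $c_2=\mathbb EB^2$, so that $c_1+c_2\le1/p+1/q$. By the Cauchy–Schwarz inequality,

$$1/c_1+1/c_2\le\mathbb P\{A>0\}+\mathbb P\{B>0\}\le1 .$$

If $p'=1/c_1$ were less than $p$, then, since $p\le1/2$, we would get $c_1+c_2\ge1/(p'(1-p'))>1/(pq)$. This is impossible. Therefore

$$1/p-c_1\ge0,\qquad c_2-1/q\le1/p-c_1. \tag{2.4}$$

Let $G(u)=\int_0^1f'(y+su)\,ds$, so that $f(y+u)=f(y)+uG(u)$. The derivative $G'(u)=\int_0^1sf''(y+su)\,ds$ is nonnegative and nonincreasing, so $G$ is concave. We claim that

$$a^2G'(1+\beta)\ge b^2G'(\beta). \tag{2.5}$$

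In case (a) this holds because $b=0$. In case (b),

$$G'(1+\beta)\ge\int_0^1se^{-\rho s}f''(y+\beta s)\,ds\ge J(\rho)\,G'(\beta).$$

The second step is Chebyshev's integral inequality for two nonincreasing functions under the density $2s$ on $[0,1]$. Since $b/a=\theta(\beta)$, (2.5) follows.

As $AB=0$, we have

$$f(y+aA+bB)=f(y)+aA\,G(aA)+bB\,G(bB).$$

Bound $G(aA)$ by the tangent to $G$ at $a/p=1+\beta$, and $G(bB)$ by the tangent at $b/q=\beta$. Taking expectations gives

$$\begin{aligned}\mathbb Ef(y+aA+bB)\le{}&f(y)+aG(1+\beta)+bG(\beta)\\&+a^2G'(1+\beta)(c_1-1/p)+b^2G'(\beta)(c_2-1/q).\end{aligned}$$

The first three terms sum to $(Qf)(y)$. The sum of the last two is nonpositive by (2.4) and (2.5). □

*Proof of Lemma 2.1.* For $g$ such that $(g,\beta)$ is admissible, put

$$V_j(g)=g(a\lambda_j^-+b\lambda_j^+)+g(a\lambda_j^++b\lambda_j^-).$$

This variable lies between $0$ and $2g(0)$. We show that

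$$\mathbb E_{j-1}V_j(g)\le V_{j-1}(Qg). \tag{2.6}$$

Condition on $X_1,\dots,X_{j-1}$. Write $\xi=\xi_j$ and $Z_{j-1}=z\nu$, where $z\ge0$ and $|\nu|=1$. Let $\varepsilon=\pm1$ be an auxiliary random sign with $\mathbb E(\varepsilon\mid\xi)=\langle\nu,\xi\rangle/|\xi|$. Then

$$|Z_j|^2=\mathbb E\big((z+\varepsilon|\xi|)^2\bigm|\xi\big). \tag{2.7}$$

For fixed $\xi$, let $c=(a+b)(L_{j-1}+|\xi|)$ and

$$\varphi(u)=g(c-(a-b)u)+g(c+(a-b)u).$$

Thus $V_j(g)=\varphi(|Z_j|)$. The function $\varphi$ is even. Its second derivative is even and convex, hence nondecreasing on $[0,\infty)$. It follows that $\varphi'(u)/u=\int_0^1\varphi''(su)\,ds$ is nondecreasing for $u>0$, which means that $u\mapsto\varphi(\sqrt u)$ is convex. By (2.7) and Jensen's inequality,

$$V_j(g)\le\mathbb E\big(\varphi(z+\varepsilon|\xi|)\bigm|\xi\big).$$

Set $A=(1-\varepsilon)|\xi|$ and $B=(1+\varepsilon)|\xi|$. Then

$$\varphi(z+\varepsilon|\xi|)=g(a\lambda_{j-1}^-+b\lambda_{j-1}^++aA+bB)+g(a\lambda_{j-1}^++b\lambda_{j-1}^-+aB+bA).$$

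By (2.1), both $(A,B)$ and $(B,A)$ satisfy the hypotheses of Proposition 2.2. Applying it to each term proves (2.6).

The operator $Q$ preserves admissibility, so iteration gives

$$\mathbb EV_n(g)\le2(Q^ng)(0)=2\,\mathbb Eg(K+\beta n).$$

Take $g(y)=f(y-\beta n)$. The first term of $V_n(g)$ is then $f(S_\beta)$, and the second is nonnegative. □

## 3. Proofs

We keep the assumptions (1.10) and the normalization of Section 2. The proofs of Theorems 1.1 and 1.2 below therefore establish Theorem 1.3 as well.

For any $0\le r<p$ consider the event

$$E_r=\{Y_1Y_2\le n^2r(1-r)\}.$$

By (2.2), it equals $\{T\ge t\}$ when $r$ is given by (1.6), and $\{\widehat\sigma^2\le s_k\}$ when $r=k/n$.

For $0<r<p$ put

$$h=\log\frac{p(1-r)}{qr}>0,\qquad\beta_1=\frac r{q-r}.$$

Since $r(1-r)\le pq$, we have

$$\theta(\beta_1)^2=(r/p)^2\le e^{-h}. \tag{3.1}$$

The function $f(y)=e^{-h(y-nr)}$ belongs to $\mathcal F_h$ and satisfies $\mathbb Ef(K)=e^{-nD(r\|p)}$. Lemma 2.1 gives

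$$\mathbb Ee^{-h(S_\beta-nr)}\le2e^{-nD(r\|p)}\qquad\text{whenever }\theta(\beta)^2\le J(h). \tag{3.2}$$

**Proposition 3.1.** *For $0<r<p$,*

$$E_r\subset\{S_0\le nr\}\cup\{S_{\beta_1}\le nr\}\qquad\text{and}\qquad\mathbb P(E_r)\le4e^{-nD(r\|p)}.$$

*Proof.* Suppose that $E_r$ occurs and $S_0=Y_1>nr$. Then $(Y_1-nr)(Y_2-nq)\ge0$, whence

$$qY_1+rY_2\le Y_1Y_2/n+nrq\le nr(1+q-r).$$

Therefore $S_{\beta_1}=(qY_1+rY_2-nr)/(q-r)\le nr$, which proves the inclusion.

By (3.1) and (2.3), inequality (3.2) applies to both $\beta=0$ and $\beta=\beta_1$. Markov's inequality bounds the probability of each of the two events by $2e^{-nD(r\|p)}$. □

To reach the factor $2$, we replace this union bound by a convex combination of two exponentials. Write

$$\tau_0=\frac{hr}{1-2r},\qquad\tau_1=\frac{hr}{q-r},\qquad\tau=\tau_1+\frac{2q}{n(q-r)^2},\qquad\alpha=\frac{\tau_0}\tau .$$

Since $r<q<1-r$, we have $0<\tau_0<\tau_1<\tau$ and $0<\alpha<1$.

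**Proposition 3.2.** *Let $0<r<p$. If $y_2\ge nq$ and $y_1y_2\le n^2r(1-r)$, then*

$$e^{-h(y_1-nr)}\left(1-\alpha+\alpha e^{-\tau(y_1+y_2-n)}\right)\ge1 .$$

*Proof.* The left side decreases in $y_1$, so it suffices to consider the arc $y_1y_2=n^2r(1-r)$, $y_2\ge nq$. On this arc $y_1<np\le y_2$. We may therefore parametrize it by $\delta=y_1+y_2-n$, which ranges over $[-d,\infty)$ with

$$d=n(p-r)(q-r)/q .$$

The value $\delta=0$ corresponds to $(y_1,y_2)=(nr,n(1-r))$. The derivatives with respect to $\delta$ are

$$y_1'=-\frac{y_1}{y_2-y_1},\qquad y_2'=\frac{y_2}{y_2-y_1}.$$

Put $W(\delta)=e^{h(y_1-nr)}$ and $w(\delta)=1-\alpha+\alpha e^{-\tau\delta}$. We must show that $w\ge W$. Both functions have negative derivatives, and

$$w(0)=W(0)=1,\qquad w'(0)=W'(0)=-\tau_0 .$$

The function $\ell=\log(W'/w')$ has the same sign as $(w-W)'$. It satisfies $\ell(0)=0$ and

$$\ell'=\tau-\frac{hy_1}{y_2-y_1}-\frac{2y_2}{(y_2-y_1)^2}.$$

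As $\delta$ increases, $y_1$ decreases and $y_2$ increases, so both fractions decrease. Thus $\ell$ is convex. Moreover,

$$\ell'(0)=\tau_1-\tau_0+\frac2n\left(\frac q{(q-r)^2}-\frac{1-r}{(1-2r)^2}\right)>0,$$

because $u/(u-r)^2$ decreases for $u>r$. Hence $\ell\ge0$, and so $w\ge W$, on $[0,\infty)$.

On $[-d,0]$ the convex function $\ell$ can change sign only from plus to minus, since $\ell(0)=0$. The minimum of $w-W$ on this interval is therefore attained at an endpoint, and it remains to check $\delta=-d$.

At that point $y_1=nr(1-r)/q$, so $W(-d)=e^{\tau_1d}$. Let $\psi(u)=(e^u-1)/u$. Since $e^{-u/2}\psi(u)$ increases for $u>0$,

$$\frac{w(-d)-1}{W(-d)-1}=\frac{\tau_0\,\psi(\tau d)}{\tau_1\,\psi(\tau_1d)}\ge\frac{\tau_0}{\tau_1}\,e^{(\tau-\tau_1)d/2}=\left(1+\frac{p-r}{q-r}\right)^{-1}\exp\left\{\frac{p-r}{q-r}\right\}\ge1 .\qquad\square$$

The next estimate will show that (3.2) applies to $\beta=\tau/h$.

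**Proposition 3.3.** *If $h>0$ and $\tanh(h/2)\le x\le\min\{h,1\}$, then*

$$h(1-x)+\tfrac23x^2\le h\sqrt{J(h)} .$$

*Proof.* Denote the left side by $R$, and put $u=\tanh(h/2)$. By (2.3), it is enough to have $R\le he^{-h/3}$, and this is what we check in the first two cases.

If $x\ge h/2$, then

$$R=h-\tfrac13h^2-\tfrac13(h-x)(2x-h)\le h(1-h/3)\le he^{-h/3}.$$

If $x<h/2$ and $h\le\log9$, then $u\le4/5$ and $R\le h(1-2x/3)\le h(1-2u/3)$. For $0\le u\le4/5$,

$$1-u-(1+u)\left(1-\tfrac23u\right)^3=\tfrac2{27}u^2(9-14u+4u^2)\ge0 .$$

Hence $(1-2u/3)^3\le(1-u)/(1+u)=e^{-h}$, and again $R\le he^{-h/3}$.

Finally, let $h>\log9$. In this range $h(1-u)=2h/(1+e^h)$ decreases and $h^2J(h)$ increases. Consequently

$$R\le\tfrac15\log9+\tfrac23<1.11,\qquad h^2J(h)\ge2\left(1-\tfrac19(1+\log9)\right)>1.28>1.11^2 .\qquad\square$$

*Proof of Theorem 1.1.* If $r=0$, then $E_0=\{S_0=0\}$. Lemma 2.1 gives $\mathbb P(E_0)\le2\,\mathbb Ee^{-\rho K}$ for every $\rho>0$. Letting $\rho\to\infty$, we obtain

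$$\mathbb P(E_0)\le2q^n=2e^{-nD(0\|p)}. \tag{3.3}$$

For $r>0$, the bound (1.7) is contained in Proposition 3.1.

Now let $r>0$ and $n(p-r)^2\ge3p$. With $x=1-r/p$, this condition reads $npx^2\ge3$. Since

$$\frac1{1-x}\le e^h=\frac{1+px/q}{1-x}\le\frac{1+x}{1-x},$$

the hypotheses of Proposition 3.3 hold.

Put $\beta_2=\tau/h=\beta_1+2q/(nh(q-r)^2)$. The function $\theta$ is concave, with $\theta(\beta_1)=1-x$ and $\theta'(\beta_1)=(q-r)^2/(pq)$. Therefore

$$\theta(\beta_2)\le1-x+\frac2{nph}\le1-x+\frac{2x^2}{3h}\le\sqrt{J(h)} .$$

Proposition 3.2, together with (2.2) and (3.2), now yields

$$\mathbb P(E_r)\le(1-\alpha)\,\mathbb Ee^{-h(S_0-nr)}+\alpha\,\mathbb Ee^{-h(S_{\beta_2}-nr)}\le2e^{-nD(r\|p)} .\qquad\square$$

*Proof of Theorem 1.2.* The second inequality in (1.9) holds because $s_j$ increases for $j\le n/2$. To prove the first, write $\pi_j=\mathbb P\{K=j\}$ and $F(y)=\mathbb P\{K\le y\}$.

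The case $k=0$ follows from (3.3). If $k\ge np$, then $F(k)\ge1/2$, since $K$ has a median not exceeding $\lceil np\rceil$ [16], and the claim is trivial. So assume that $1\le k<np$, and put

$$r=\frac kn,\qquad\Delta=np-k,\qquad\zeta=\frac{\pi_{k+1}}{F(k)},\qquad\eta=\log(1+\zeta).$$

The sequence $F(j)$ is log-concave, being the sequence of partial sums of the log-concave sequence $\pi_j$. As $F(k+1)/F(k)=e^\eta$, it follows that

$$F(y)\le F(k)\,e^{\eta(y-k)},\qquad y\in\mathbb R. \tag{3.4}$$

In particular, $\sum_{j<k}F(j)\le F(k)/\zeta$. Summing the identity $(np-j)\pi_j=(j+1)q\pi_{j+1}-jq\pi_j$ over $j\le k$ gives

$$(k+1)q\pi_{k+1}=\Delta F(k)+\sum_{j<k}F(j).$$

Hence

$$(k+1)q\zeta\le\Delta+1/\zeta. \tag{3.5}$$

(i) *Suppose that $\Delta\zeta<4$.* The standard lower bound for binomial coefficients [17, Chapter 10, Lemma 7] gives

$$\pi_k\ge\sqrt{\frac n{8k(n-k)}}\;e^{-nD(r\|p)} .$$

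Also $F(k)=(n-k)p\pi_k/((k+1)q\zeta)$. Using (3.5) and $n-k>nq$, we get

$$\left(\frac{e^{-nD(r\|p)}}{F(k)}\right)^2\le\frac{8k(k+1)^2q^2\zeta^2}{n(n-k)p^2}\le8(1+\Delta\zeta)\,\frac{k(k+1)}{(k+\Delta)^2}.$$

If $\Delta\ge1/2$, the last fraction is at most $1$, so the right side is at most $40$. If $\Delta<1/2$, then (3.5) and $(k+1)q\ge1$ give $\zeta^2\le1+\zeta/2$. In that case $\zeta<2$ and $\Delta\zeta<1$, and the right side is at most $8\cdot2\cdot2=32$. By Proposition 3.1,

$$\mathbb P(E_r)\le4\sqrt{40}\,F(k)<27F(k).$$

(ii) *Suppose that $\Delta\zeta\ge4$.* Since $e^h-1=\Delta/(kq)$, inequality (3.5) gives $\zeta\le\frac54(e^h-1)$. By Bernoulli's inequality, $e^\eta\le e^{5h/4}$. Thus $\rho=6\eta/5$ satisfies $\rho\le3h/2$, and (2.3) and (3.1) imply

$$J(\rho)\ge e^{-h}\ge\theta(\beta_1)^2. \tag{3.6}$$

For $c\in\mathbb R$, the function $g_c(y)=(c-\eta(y-k))_+^3$ belongs to $\mathcal F$. By (3.4),

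$$\mathbb Eg_c(K)=-\int_{\mathbb R}g_c'(y)F(y)\,dy\le F(k)\int_{-\infty}^c3(c-u)^2e^u\,du=6e^cF(k). \tag{3.7}$$

Lemma 2.1, applied to $(g_3,0)$, and Markov's inequality give

$$\mathbb P\{S_0\le k\}\le\frac{12e^3}{27}F(k)<9F(k). \tag{3.8}$$

For $S_{\beta_1}$ we use the mixture

$$f(y)=\int_0^\infty g_{3/2+5u/6}(y)\,e^{-u}\,du,$$

which also belongs to $\mathcal F$. Since $g_c(y+s)=g_{c-5\rho s/6}(y)$, for $s\ge0$ we have

$$f''(y+s)=e^{-\rho s}\int_{-\rho s}^\infty g''_{3/2+5u/6}(y)\,e^{-u}\,du\ge e^{-\rho s}f''(y).$$

Thus $f\in\mathcal F_\rho$, and $(f,\beta_1)$ is admissible by (3.6). Direct integration and (3.7) give

$$f(k)=\int_0^\infty\left(\tfrac32+\tfrac56u\right)^3e^{-u}\,du=\frac{337}{18},\qquad\mathbb Ef(K)\le36e^{3/2}F(k).$$

By Lemma 2.1 and Markov's inequality,

$$\mathbb P\{S_{\beta_1}\le k\}\le\frac{18\cdot72\,e^{3/2}}{337}F(k)<18F(k). \tag{3.9}$$

Adding (3.8) and (3.9) and using the inclusion in Proposition 3.1 completes the proof. □

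*Proof of Corollary 1.4.* For $0\le u\le p$,

$$2D(u\|p)=u^2\log\frac{u^2}{p^2}+2u(1-u)\log\frac{u(1-u)}{pq}+(1-u)^2\log\frac{(1-u)^2}{q^2}.$$

Applying the log-sum inequality to the first and last terms gives

$$2D(u\|p)\ge D(2u(1-u)\,\|\,2pq), \tag{3.10}$$

with strict inequality for $u<p$. Since $r\le r_\infty\le p$, we have $D(r\|p)\ge D(r_\infty\|p)$. Together with (3.10) for $u=r_\infty$, this proves (i).

For (ii), the distribution $X_*$ and the bound (1.7) give

$$\mathbb P\{K=[nr]\}\le M_n(t)\le4e^{-nD(r\|p)} .$$

As $r\to r_\infty$, Stirling's formula shows that both outer terms are $\exp\{-nD(r_\infty\|p)+o(n)\}$. The strict inequality in (ii) follows from (3.10), because $r_\infty<p$ when $t>0$.

For (iii), equation (1.6) can be written as

$$(p-r)(q-r)=pq\left(t/\sigma^2+O(1/n)\right).$$

Since $q>p$ and $(q-p)^2/(pq)=\kappa-1$, we conclude that

$$nD(r\|p)\sim\frac{n(p-r)^2}{2pq}\longrightarrow\frac{y^2}{2\sigma^4(\kappa-1)}=\frac{y^2}{2(\omega_0-\sigma^4)} .\qquad\square$$

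## References

[1] V. Bentkus and M. van Zuijlen, "Bounds for tail probabilities of the sample variance," *Journal of Inequalities and Applications*, vol. 2009, Article ID 941936, 2009.

[2] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, vol. 58, pp. 13–30, 1963.

[3] J. Ai, Y. Chen, O. Kuželka, and Y. Wang, "Removing the floor from Hoeffding and Bernstein inequalities for finite-population U-statistics," arXiv:2611.10551, 2026.

[4] A. Maurer and M. Pontil, "Empirical Bernstein bounds and sample variance penalization," in *Proceedings of the 22nd Conference on Learning Theory*, 2009.

[5] A. Maurer, "A Bernstein-type inequality for functions of bounded interaction," *Bernoulli*, vol. 25, pp. 1451–1471, 2019; arXiv:1701.06191.

[6] M. A. Arcones, "A Bernstein-type inequality for U-statistics and U-processes," *Statistics & Probability Letters*, vol. 22, pp. 239–247, 1995.

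[7] D. Martinez-Taboada and A. Ramdas, "Sharp empirical Bernstein inequalities for the variance of bounded random variables," in *Proceedings of the 43rd International Conference on Machine Learning*, 2026; arXiv:2505.01987.

[8] O. Catoni, "Challenging the empirical mean and empirical variance: a deviation study," *Annales de l'Institut Henri Poincaré B*, vol. 48, pp. 1148–1185, 2012.

[9] R. I. Oliveira, "The lower tail of random quadratic forms with applications to ordinary least squares," *Probability Theory and Related Fields*, vol. 166, pp. 1175–1194, 2016.

[10] J. A. Tropp, "Comparison theorems for the minimum eigenvalue of a random positive-semidefinite matrix," arXiv:2501.16578, 2025.

[11] O. Kallenberg and R. Sztencel, "Some dimension-free features of vector-valued martingales," *Probability Theory and Related Fields*, vol. 88, pp. 215–247, 1991.

[12] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *The Annals of Probability*, vol. 22, pp. 1679–1706, 1994.

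[13] I. Pinelis, "Extremal probabilistic problems and Hotelling's $T^2$ test under a symmetry condition," *The Annals of Statistics*, vol. 22, pp. 357–368, 1994.

[14] V. Bentkus, "On Hoeffding's inequalities," *The Annals of Probability*, vol. 32, pp. 1650–1673, 2004.

[15] I. Pinelis, "Optimal tail comparison based on comparison of moments," in *High Dimensional Probability*, vol. 43 of *Progress in Probability*, pp. 297–314, Birkhäuser, Basel, 1998.

[16] R. Kaas and J. M. Buhrman, "Mean, median and mode in binomial distributions," *Statistica Neerlandica*, vol. 34, pp. 13–18, 1980.

[17] F. J. MacWilliams and N. J. A. Sloane, *The Theory of Error-Correcting Codes*, North-Holland, Amsterdam, 1977.
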